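\documentclass[aip,jmp,preprint,onecolumn,12pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\spn}{\operatorname{Span}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem*{remark}{Remark}

\begin{document}

\title{A short proof of the two-step asymptotics of scaled Dunkl processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dunkl processes are Brownian motions modified by a repulsive drift and by
reflection jumps, both proportional to a coupling parameter $\beta$. Andraus and
Miyashita found that, after scaling, these processes relax in two steps. We give
a short proof of their two theorems, with error bounds, for a process started at
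a point $x_0$ in the span of the roots. For every root system and every
$\beta>0$, the expectation of a square-integrable test function approaches its
steady-state value at the rate $|x_0|/\sqrt{(1+\beta)t}$ once the time $t$ is
large compared with $|x_0|^2$. For an irreducible root system, with $\beta$ large
and $|x_0|^2/\beta t$ small, the distribution is close to a sum of Gaussians whose
centers and variances relax as $(\beta t)^{-1}$ and whose coefficients relax as
$(\beta t)^{-1/2}$. For a reducible root system this holds component by
component. Both theorems follow from one elementary estimate for the Dunkl kernel
divided by its average over the reflection group.
\end{abstract}
\maketitle

\section{Introduction}

Brownian motion is governed by the heat equation. If the derivatives in that
equation are replaced by Dunkl operators,\cite{D89} one obtains the Dunkl
processes.\cite{RV98} Such a process is pushed away from the walls of the Weyl
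chambers of a root system (the drift mechanism), and it jumps between chambers
(the exchange mechanism). Its continuous part includes Dyson's model and the
Wishart-Laguerre processes of random matrix theory. Its transition density is
expressed through the Dunkl kernel, which has no closed form in general, and this
is the obstacle in asymptotic questions.

Andraus and Miyashita\cite{AM} studied the process divided by $\sqrt{\beta t}$,
where $\beta$ is the coupling parameter and $t$ is the time. Their Theorem~1 gives
its convergence to a steady state as $t\to\infty$. Their Theorem~3 describes it for
large $\beta$ by a sum of Gaussians, whose shapes settle before their heights do.
Their argument starts from an explicit expansion of Dunkl's intertwining
operator.\cite{DDY} It continues with three lemmas on invariance and on the limit
$\beta\to\infty$, an induction on the degree of the terms of the kernel, a
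termwise limit, and an ansatz for the first correction.

Later work on strong coupling has dealt mostly with the continuous part of the
process. Andraus and Voit\cite{AV} reproved the limit of the symmetrized kernel
in type $A$ with Jack polynomials. Central limit theorems were obtained from the
transition densities\cite{V,AV} and from stochastic differential
equations,\cite{VW} and Richter and Voit\cite{RiV} treated a different scaling in
type $B$.

In this paper, we prove both theorems of Ref.~\onlinecite{AM} from a single lemma.
Along a ray, the values of the kernel on an orbit of the reflection group satisfy
a linear differential equation. We divide the solution by its average. The
deviation of the quotient from one is damped at a rate proportional to $\beta$, so
one integration gives its leading term, which is the exchange correction. A second
integration gives the average itself, which is the drift correction. We use no
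series expansion, no ansatz and no property of the intertwining operator beyond
the classical facts about the kernel listed in Sec.~\ref{defs}. The error bounds
are uniform over the ranges of $\beta$ and $t$ considered in
Ref.~\onlinecite{AM}. One adjustment to the original statement is necessary: for a
reducible root system, the strong-coupling formulas must be applied to each
irreducible component separately.

Several ingredients are borrowed. The differential equation goes back to
de~Jeu\cite{dJ} and to R\"osler and de~Jeu.\cite{RdJ} Jiang, Jing, Liu and
Wang\cite{JJLW} recently used it, in the form needed here, to study the
intertwining measures. Dividing by a slow mode to obtain a Riccati equation is a
standard device for systems with two time scales, and the identity \eqref{chi} is
the usual $L^2$ computation for reversible Markov processes. The Schur argument in
\eqref{schur}, the rescaling in \eqref{rescale} and the facts in the Appendix
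appear in Ref.~\onlinecite{AM}; we prove them again.

Section~\ref{defs} fixes the notation. Section~\ref{results} states the results
and compares them with the original ones, Sec.~\ref{proofs} contains the proofs,
and Sec.~\ref{concl} closes with some comments.

\section{Dunkl operators, the Dunkl kernel and the scaled process}\label{defs}

Let $R\subset\RR^N$ be a reduced root system of rank $d\ge1$, with positive
subsystem $R_+$, reflections $\sigma_\alpha$ and reflection group $W$. Fix a
$W$-invariant function $\kappa:R\to(0,\infty)$ and, for $\beta>0$, set
\[
\gamma=\sum_{\alpha\in R_+}\kappa(\alpha),\qquad b=1+\frac{\beta\gamma}{d}.
\]
Thresholds and the constants in $O(\cdot)$ depend only on $N$, $R$ and $\kappa$,
and on the growth exponent $m$ of a test function where one appears. They never
depend on $\beta$, $t$ or the starting point. On $\CC^N$, the product $x\cdot y$
is bilinear and $|y|$ is the Hermitian norm.

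The Dunkl operators are
\[
T_ig(x)=\partial_ig(x)+\frac\beta2\sum_{\alpha\in R_+}\kappa(\alpha)\,\alpha_i\,
\frac{g(x)-g(\sigma_\alpha x)}{\alpha\cdot x}.
\]
The Dunkl kernel $E(x,y)$ is the unique analytic solution of
\begin{equation}\label{eigen}
T_iE(\cdot,y)=y_iE(\cdot,y)\quad(1\le i\le N),\qquad E(0,y)=1.
\end{equation}
We use the following classical facts; see Ref.~\onlinecite{Rsurvey} for a survey.
The kernel is entire and symmetric in $(x,y)$, with $E(\lambda x,y)=E(x,\lambda y)$
for $\lambda\in\CC$ and $E(\rho x,\rho y)=E(x,y)$ for $\rho\in W$. For real $x$
and $y$, it satisfies R\"osler's bounds\cite{R99} and Dunkl's integral
formula,\cite{D91}
\begin{gather}
e^{-|x||y|}\le E(x,y)\le e^{|x||y|},\label{crude}\\
\frac1{c_\beta}\int_{\RR^N}E(x,z)E(y,z)\,e^{-|z|^2/2}w(z)\ud z
=e^{(|x|^2+|y|^2)/2}E(x,y).\label{dunkl}
\end{gather}
Here $w(z)=\prod_{\alpha\in R_+}|\alpha\cdot z|^{\beta\kappa(\alpha)}$ and
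$c_\beta=\int e^{-|z|^2/2}w(z)\ud z$. We write
\[
J(x,y)=\frac1{|W|}\sum_{\rho\in W}E(\rho x,y)
\]
for the generalized Bessel function, which is $W$-invariant in each argument.

The Dunkl process $X_t$ started at $x_0$ has the density\cite{R98}
\[
c_\beta^{-1}t^{-N/2}e^{-(|x_0|^2+|y|^2)/2t}\,w(y/\sqrt t)\,E(x_0/\sqrt t,y/\sqrt t).
\]
Hence the scaled process $Y=X_t/\sqrt{\beta t}$ has the density
\begin{equation}\label{density}
f(Y)=f_\infty(Y)\,e^{-|x_0|^2/2t}E\big(x_0/\sqrt t,\sqrt\beta\,Y\big),
\end{equation}
where the steady state $f_\infty$ is the probability density proportional to
$e^{-\beta F}$, with
\[
F(Y)=\frac{|Y|^2}2-\sum_{\alpha\in R_+}\kappa(\alpha)\log|\alpha\cdot Y|.
\]
Replacing $E$ by $J$ in \eqref{density} gives the $W$-average $f^W$ of $f$. This
is also the density obtained when the starting point is chosen uniformly from the
orbit of $x_0$. Expectations under $f$, $f^W$ and $f_\infty$ are written
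$\langle\phi\rangle_t$, $\langle\phi\rangle_t^W$ and $\langle\phi\rangle$.

In each of the $|W|$ Weyl chambers $C_i$, the function $F$ has a unique minimum
point $s_i$. These points form the peak set. They satisfy $|s_i|^2=\gamma$, and the
Hessian $H$ of $F$ satisfies $H\ge I$ (see the Appendix).

Finally, $\RR^N$ is the orthogonal sum of $\spn(R)^\perp$ and the spans of the
irreducible components of $R$. By the uniqueness in \eqref{eigen}, $E$ is the
product of the kernels of the components and the ordinary exponential on
$\spn(R)^\perp$. The functions $J$ and $f$ factor accordingly. As in
Ref.~\onlinecite{AM}, we assume throughout that $x_0\in\spn(R)$. The factor of $f$
on $\spn(R)^\perp$ is then the centered Gaussian with covariance $I/\beta$.

\section{Asymptotic behavior}\label{results}

\subsection{Relaxation to the steady state ($t\to\infty$)}

\begin{theorem}\label{steady}
Let $R$ be any reduced root system and $x_0\in\spn(R)$. There is a constant $t_0$
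such that, for all $\beta>0$, all $t>t_0|x_0|^2$ and all $\phi$ with finite
steady-state variance $\Var\phi$,
\[
\langle\phi\rangle_t-\langle\phi\rangle
=O\Big(\sqrt{\Var\phi}\,\frac{|x_0|}{\sqrt{bt}}\Big),\qquad
\langle\phi\rangle^W_t-\langle\phi\rangle
=O\Big(\sqrt{\Var\phi}\,\frac{|x_0|^2}{t\sqrt b}\Big).
\]
\end{theorem}

\begin{remark}
Theorem~1 of Ref.~\onlinecite{AM} gives the error
$O(\sqrt{\beta\gamma/t}\;r_\delta|x_0|/b)$, where $\gamma r_\delta^2$ is the
$(1-\delta)$-quantile of $|Y|^2$ in the steady state and $\delta$ is a fixed
tolerance. In the steady state, $\beta|Y|^2$ is chi-squared with
$N+\beta\gamma\ge b$ degrees of freedom. So $\beta\gamma r_\delta^2$ is at least a
constant times $b$, and our bound implies that one. The condition on $t$ imposed
there implies $t\gg|x_0|^2$. The relative form of the error used there follows on
dividing by $\langle\phi\rangle$, which must then be nonzero.
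\end{remark}

This theorem and the next both rest on the following estimate.

\begin{lemma}\label{kernel}
Let $R$ be irreducible, with $d=N$. There is $\eta_0>0$ such that, for all
$\beta>0$, $x\in\RR^N$ and $y\in\CC^N$ with $\eta:=|x||y|/b<\eta_0$, we have
$J(x,y)\ne0$ and
\begin{equation}\label{main}
\frac{E(x,y)}{J(x,y)}=1+\frac{x\cdot y}{b}+O(\eta^2),\qquad
\log J(x,y)=\frac{|x|^2\,(y\cdot y)}{2Nb}+O(b\eta^3).
\end{equation}
The logarithm is the holomorphic branch that vanishes at $y=0$.
\end{lemma}

For bounded $x$ and $y$ and large $\beta$, the lemma gives
\[
E(\sqrt\beta\,x,y)=\Big[1+\frac{N\,x\cdot y}{\gamma\sqrt\beta}+O(\beta^{-1})\Big]
\exp\Big[\frac{|x|^2(y\cdot y)}{2\gamma}+O(\beta^{-1/2})\Big],
\]
which is a quantitative form of Lemma~4 of Ref.~\onlinecite{AM}. The error in the
exponent may be as large as the linear correction, but it is $W$-invariant. This
is the reason for estimating $E/J$ and $J$ separately.

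\subsection{The strong-coupling regime ($\beta\to\infty$)}

Set
\[
v=\frac{x_0}{\sqrt{\beta t}},\qquad \eps=|v|,\qquad \theta=\eps+\frac1\beta .
\]
The hypotheses of Theorem~3 of Ref.~\onlinecite{AM}, namely $\beta\gg d/\gamma$
and $\beta t\gg d^2|x_0|^2r_\delta^2/\gamma$, say that $\theta$ is small. Let
$\mathcal N(Y;s,\Sigma)$ be the Gaussian density with mean $s$ and covariance
$\Sigma$.

\begin{theorem}\label{freeze}
Let $R$ be irreducible, with $d=N$. There is $\eps_0>0$ such that the following
holds whenever $\beta\ge1$ and $\eps\le\eps_0$. In each chamber $C_i$, the density
$f^W$ has a unique maximum point $\tilde s_i$. Let $\beta\tilde H_i$ be the Hessian
of $-\log f^W$ at $\tilde s_i$, let $\tilde c_i=|W|\int_{C_i}f$, and set
\[
\tilde G(Y)=\frac1{|W|}\sum_i\tilde c_i\,
\mathcal N\big(Y;\tilde s_i,(\beta\tilde H_i)^{-1}\big).
\]
\begin{enumerate}
\item[(a)] The centers, covariances and coefficients satisfy
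\begin{align}
\tilde s_i&=\Big(1+\frac{|x_0|^2}{2\gamma\beta t}\Big)s_i+O(\eps^2\theta),
\label{centers}\\
\tilde H_i^{-1}&=\Big(1+\frac{|x_0|^2}{\gamma\beta t}\Big)H(s_i)^{-1}
+O(\eps^2\theta),\label{widths}\\
\tilde c_i&=1+\frac d\gamma\,\frac{x_0\cdot s_i}{\sqrt{\beta t}}+O(\eps\theta).
\label{heights}
\end{align}
\item[(b)] If $\phi$ is measurable and $|\phi(Y)|\le(1+|Y|)^m$, then
\[
\langle\phi\rangle_t=\int_{\RR^N}\phi(Y)\,\tilde G(Y)\ud Y+O(\beta^{-1/2}).
\]
If also $\phi\in C^1$ and $|\nabla\phi(Y)|\le(1+|Y|)^m$, the error is
$O(\beta^{-1})$.
\item[(c)] If $\tilde G$ is instead built from
\eqref{centers}--\eqref{heights} with the remainders dropped, the two errors in
(b) become $O(\beta^{-1/2}+\sqrt\beta\,\eps^3)$ and $O(\beta^{-1}+\eps^2)$. For
fixed $t$ and $x_0$, their orders are unchanged.
\end{enumerate}
\end{theorem}

In (a), each remainder is smaller than the scale of the displayed correction by
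the factor $\theta$. By \eqref{widths}, the variance along an eigenvector of
$H(s_i)$ with eigenvalue $\lambda$ is
$[1+|x_0|^2/\gamma\beta t+O(\eps^2\theta)]/\beta\lambda$. The two steps are now
visible. The centers and variances depend only on $f^W$, on which the exchange has
no effect, and they relax as $(\beta t)^{-1}$. The coefficients are the normalized
probabilities of the chambers, and they relax as $(\beta t)^{-1/2}$.

\begin{corollary}\label{general}
Let $R$ be any reduced root system, $x_0\in\spn(R)$, $\beta\ge1$ and $\eps$
sufficiently small. Apply Theorem~\ref{freeze} to each irreducible component of
$R$, with its own rank, its own $\gamma$ and the projection of $x_0$ on its span.
Let $\tilde G$ be the product of the resulting sums of Gaussians and the centered
Gaussian with covariance $I/\beta$ on $\spn(R)^\perp$. Then (b) and (c) hold for
$\tilde G$.
\end{corollary}

For irreducible $R$ with $d<N$, the formulas in (a) therefore hold on $\spn(R)$ as
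written. For reducible $R$, they cannot be used with the total $d$ and $\gamma$.
For instance, if $R=\{\pm e_1,\pm e_2\}$ and $x_0=e_1$, the second coordinate of
$Y$ is exactly in its steady state, whereas \eqref{centers} would dilate both
coordinates.

As an example, take the one-dimensional process, with $N=\gamma=1$, $s_\pm=\pm1$
and $H(s_\pm)=2$. To the accuracy of (a), the two Gaussians have centers
$\pm(1+x_0^2/2\beta t)$, variance $(1+x_0^2/\beta t)/2\beta$ and coefficients
$1\pm x_0/\sqrt{\beta t}$. For $x_0=0$ we have $\langle Y^2\rangle_t=1+1/\beta$ and
$\int Y^2\tilde G=1+1/2\beta$, so the error $O(\beta^{-1})$ in (b) cannot be
improved. At fixed $t$ this error is as large as the shift of the centers. For
this reason we defined the parameters of $\tilde G$ directly from the density,
which gives (a) a meaning independent of (b).

\section{Proofs of the lemma and the theorems}\label{proofs}

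\subsection{Proofs of Lemma~\ref{kernel} and Theorem~\ref{steady}}

\begin{proof}[Proof of Lemma~\ref{kernel}]
For a function $g:W\to\CC$, let $[g]$ be its mean and
$\|g\|^2=\sum_\rho|g(\rho)|^2$. Functions are multiplied pointwise. Put
\[
u_r(\rho)=E(r\rho x,y),\qquad a(\rho)=\rho x\cdot y,\qquad
Lg(\rho)=\frac12\sum_{\alpha\in R_+}\kappa(\alpha)
\big(g(\rho)-g(\sigma_\alpha\rho)\big).
\]
Then $[u_r]=J(rx,y)$ and $|a(\rho)|\le b\eta$. Taking the scalar product of
\eqref{eigen} with the position vector, at the point $r\rho x$, gives
\begin{equation}\label{ode}
u'+\frac\beta r\,Lu=au,\qquad u_0=1,
\end{equation}
where the prime denotes $\mathrm d/\mathrm dr$.

The operator $L$ is the Laplacian of a weighted graph on $W$, and this graph is
connected because the reflections generate $W$. So $L$ is self-adjoint, it
annihilates constants, $[Lg]=0$ for every $g$, and $L\ge\ell$ on functions of mean
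zero for some $\ell>0$.

Since $W$ acts irreducibly on $\RR^N$, a real symmetric matrix commuting with $W$
is scalar. Comparing traces, we find
\begin{equation}\label{schur}
\sum_{\alpha\in R_+}\kappa(\alpha)\frac{\alpha\alpha^T}{|\alpha|^2}=\frac\gamma NI,
\qquad \frac1{|W|}\sum_{\rho\in W}(\rho x)(\rho x)^T=\frac{|x|^2}NI.
\end{equation}
The first identity gives $La=(\gamma/N)a$, and hence $[a]=0$. The second gives
$[a^2]=|x|^2(y\cdot y)/N$.

Now write $u=[u](1+q)$, so that $[q]=0$ and $q_0=0$. We work on the largest
subinterval of $[0,1]$ that contains $0$ and on which $[u]\ne0$ and $\|q\|<1$.
Equation \eqref{ode} and its mean become
\begin{equation}\label{riccati}
\frac{[u]'}{[u]}=[aq],\qquad q'+\frac\beta r\,Lq=a+h,\qquad
h:=(aq-[aq])-[aq]\,q.
\end{equation}
Here $[h]=0$, and $\|h\|\le2b\eta\|q\|$ because each of the two terms of $h$ has
norm at most $b\eta\|q\|$. Using the integrating factor $r^{\beta L}$ and the
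relation $La=(\gamma/N)a$, we obtain
\begin{equation}\label{duhamel}
q_r=\frac{ra}b+\int_0^r(\tau/r)^{\beta L}h_\tau\ud\tau .
\end{equation}
Let $M\le1$ be the supremum of $\|q\|$ on our interval, and let
$K=\max(1,\gamma/N\ell)$. Since
$\int_0^r(\tau/r)^{\beta\ell}\ud\tau\le1/(1+\beta\ell)\le K/b$, the integral in
\eqref{duhamel} has norm at most $2K\eta M$. Thus
$M\le\sqrt{|W|}\,\eta+2K\eta M$. With $\eta_0=1/(4K\sqrt{|W|})$, it follows that
\[
M\le2\sqrt{|W|}\,\eta\le\tfrac12 .
\]
The first equation in \eqref{riccati} also gives $|[u]|\ge e^{-b\eta}$. So our
interval is both open and closed in $[0,1]$, and it is all of $[0,1]$.

We conclude that $q_r=ra/b+O(\eta^2)$. At $r=1$ and $\rho=\mathrm{id}$, this is the
first formula in \eqref{main}. The second is
\[
\log J(x,y)=\int_0^1[aq_r]\ud r=\frac{[a^2]}{2b}+O(b\eta^3).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{steady}]
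Let $\xi=x_0/\sqrt t$. By \eqref{density} and \eqref{dunkl},
\begin{equation}\label{chi}
\big\langle(f/f_\infty-1)^2\big\rangle=E(\xi,\xi)-1,\qquad
\big\langle(f^W/f_\infty-1)^2\big\rangle=J(\xi,\xi)-1 .
\end{equation}
For small $|\xi|$, apply Lemma~\ref{kernel} with $x=y$ on each irreducible
component. The value of $b$ for each component is comparable to that for $R$, and
$\xi$ has no part in $\spn(R)^\perp$. Hence the two right sides are
$O(|\xi|^2/b)$ and $O(|\xi|^4/b)$. Now apply the Cauchy-Schwarz inequality to
\[
\langle\phi\rangle_t-\langle\phi\rangle
=\big\langle(\phi-\langle\phi\rangle)(f/f_\infty-1)\big\rangle
\]
and to the same identity for $f^W$.
\end{proof}

\subsection{Proofs of Theorem~\ref{freeze} and Corollary~\ref{general}}

With the lemma in hand, only Laplace's method remains.

\begin{proof}[Proof of Theorem~\ref{freeze}]
We decrease $\eps_0$ finitely many times without comment. By \eqref{density},
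$f=Qf^W$ and $f^W$ is proportional to $e^{-\beta\Phi}$, where
\[
Q(Y)=\frac{E(\beta v,Y)}{J(\beta v,Y)},\qquad \Phi=F-\psi,\qquad
\psi(Y)=\frac1\beta\log J(\beta v,Y).
\]
Apply Lemma~\ref{kernel} on the complex ball $|Y|\le\sqrt\gamma+2$. There
$\eta=O(\eps)$, while $b=O(\beta)$ and $\beta/b=N/\gamma+O(1/\beta)$, so
\begin{equation}\label{local}
\psi(Y)=\frac{\eps^2}{2\gamma}\,Y\cdot Y+O(\eps^2\theta),\qquad
Q(Y)=1+\frac N\gamma\,v\cdot Y+O(\eps\theta).
\end{equation}
By Cauchy's estimates, these expansions may be differentiated three times on
$|Y|\le\sqrt\gamma+1$. For all real $Y$ we also have
\begin{equation}\label{global}
|\psi(Y)|\le\eps|Y|,\qquad Q(Y)-1=O(\eps|Y|).
\end{equation}
The first bound is \eqref{crude}. The second follows from the lemma if
$\eta<\eta_0$, and from $0<Q\le|W|$ otherwise.

Fix a chamber $C$ and drop the index $i$. Let $B\subset C$ be a closed ball with
center $s$ and radius $2\zeta\le1$, depending only on $R$ and $\kappa$.

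\emph{Centers and variances.} By \eqref{local}, $\nabla^2\Phi\ge I/2$ on $B$. By
$H\ge I$ and \eqref{global}, every $Y\in C$ with $|Y-s|\ge\zeta$ satisfies
\[
\Phi(Y)-\Phi(s)\ge\tfrac12|Y-s|^2-\eps\big(|Y-s|+2\sqrt\gamma\big)
\ge\tfrac14|Y-s|^2 .
\]
So $\Phi$ has a unique minimum point $\tilde s$ in $C$, with
$|\tilde s-s|<\zeta$, and
\begin{equation}\label{coercive}
\Phi(Y)-\Phi(\tilde s)\ge\tfrac19|Y-\tilde s|^2\qquad(Y\in C).
\end{equation}
Indeed, this follows from convexity in $B$, and from
$|Y-\tilde s|\le\frac32|Y-s|$ outside $B$. With $\omega=\sqrt{1-\eps^2/\gamma}$,
the first expansion in \eqref{local} reads
\begin{equation}\label{rescale}
\Phi(Y)=F(\omega Y)+\gamma\log\omega+O(\eps^2\theta)\qquad(Y\in B),
\end{equation}
together with its derivatives. Hence $\nabla\Phi(s/\omega)=O(\eps^2\theta)$, and
uniform convexity gives $\tilde s=s/\omega+O(\eps^2\theta)$. Then
$\tilde H=\nabla^2\Phi(\tilde s)=\omega^2H(s)+O(\eps^2\theta)$. Expanding
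$\omega^{-1}$ and $\omega^{-2}$ proves \eqref{centers} and \eqref{widths}.

\emph{Gaussian shape.} Write $Y=\tilde s+z/\sqrt\beta$ and set
\[
g(z)=\mathbf 1_C(Y)\,e^{-\beta(\Phi(Y)-\Phi(\tilde s))},\qquad
g_0(z)=e^{-z\cdot\tilde Hz/2}.
\]
Both functions are at most $e^{-|z|^2/9}$, by \eqref{coercive} and
$\tilde H\ge I/2$. If $Y\in B$, their exponents differ by
$O(\beta^{-1/2}|z|^3)$, by Taylor's theorem. If $Y\notin B$, then
$\beta^{-1/2}|z|^3\ge\zeta^3$. In both cases,
$g-g_0=O(\beta^{-1/2}|z|^3e^{-|z|^2/9})$. Both functions are bounded below on
$|z|\le\zeta$, so their normalizations $P=g/\int g$ and $P_0=g_0/\int g_0$ satisfy
\begin{equation}\label{laplace}
P=O\big(e^{-|z|^2/9}\big),\qquad
P-P_0=O\big(\beta^{-1/2}e^{-|z|^2/10}\big).
\end{equation}
By symmetry, $f^W$ gives mass exactly $1/|W|$ to $C$. Therefore
$\mathbf 1_Cf\ud Y=|W|^{-1}QP\ud z$, and in particular $\tilde c=\int QP\ud z$.

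\emph{Coefficients.} For all $z$,
\begin{equation}\label{taylorQ}
Q(Y)=Q(\tilde s)+\frac{\nabla Q(\tilde s)\cdot z}{\sqrt\beta}
+O\Big(\frac{\eps|z|^2}\beta\Big),\qquad \nabla Q(\tilde s)=O(\eps).
\end{equation}
For $Y\in B$ this is Taylor's theorem with \eqref{local}. For $Y\notin B$ it
follows from \eqref{global}, since $|z|\ge\zeta\sqrt\beta$. As $P_0$ is even,
\eqref{laplace} gives $\int zP\ud z=O(\beta^{-1/2})$. Integrating \eqref{taylorQ}
against $P$ therefore yields $\tilde c=Q(\tilde s)+O(\eps/\beta)$. With
\eqref{local} and \eqref{centers}, this proves \eqref{heights}.

\emph{Expectations.} The contribution of $C$ to
$\langle\phi\rangle_t-\int\phi\,\tilde G$ is $|W|^{-1}\int\phi(Y)D(z)\ud z$, where,
by \eqref{laplace} and \eqref{taylorQ},
\[
D=QP-\tilde cP_0=(Q-\tilde c)P+\tilde c\,(P-P_0)
=O\big(\beta^{-1/2}e^{-|z|^2/11}\big).
\]
This gives the first bound in (b). Since $\int D\ud z=0$, we may replace $\phi(Y)$
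by $\phi(Y)-\phi(\tilde s)$. For $\phi$ in the $C^1$ class, this difference is
$O(\beta^{-1/2}(1+|z|)^{m+1})$, which gives the second bound.

For (c), the integral $\int\phi(\tilde s+z/\sqrt\beta)P_0(z)\ud z$ and its
derivatives with respect to $\tilde H^{-1}$ are $O(1)$. Its gradient with respect
to $\tilde s$ is $O(\sqrt\beta)$ in general and $O(1)$ for $\phi$ in the $C^1$
class, as one sees by differentiating the Gaussian or $\phi$, respectively.
Dropping the remainders in (a) thus costs
$O(\eps\theta+\sqrt\beta\,\eps^2\theta)$ or $O(\eps\theta)$. Since
$2\eps^2\le\beta^{-1/2}+\sqrt\beta\,\eps^4$, these are within the stated bounds.
\end{proof}

\begin{remark}
On $B$, the function $-\beta^{-1}\log f$ differs from $\Phi$ by a constant and by
$-\beta^{-1}\log Q$, which is $O(\eps/\beta)$ together with its derivatives. So
\eqref{centers} and \eqref{widths} also describe the local maxima of $f$ itself
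near the $s_i$, with an extra error $O(\eps/\beta)$. For fixed $t$ and $x_0$, this
error is $O(\beta^{-3/2})$, like the remainders already present.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{general}]
Replace the factors of $f$ by those of $\tilde G$ one at a time, applying
Theorem~\ref{freeze} in the corresponding variable. Each resulting error is
bounded by the stated amount times a polynomial in the other variables. All the
other factors have bounded moments, by (a) and (b), so these errors can be
integrated and added.
\end{proof}

\section{Concluding remarks}\label{concl}

The two steps of the relaxation correspond to the two equations in
\eqref{riccati}. The quotient $q$ responds linearly to the starting point, and it
determines the probabilities of the chambers. The average $[u]$ is driven only by
the product $aq$, so it responds quadratically, and it determines the positions
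and widths of the peaks.

The dependence on $\beta$ of the drift correction at large times was left open in
Ref.~\onlinecite{AM}. For irreducible $R$, Lemma~\ref{kernel} and \eqref{chi} show
that the $L^2(f_\infty)$ norm of $f^W/f_\infty-1$ is
\[
\frac{|x_0|^2}{t\sqrt{2d(1+\beta\gamma/d)}}\,\big[1+O(|x_0|^2/t)\big],
\]
uniformly in $\beta>0$, when $|x_0|^2/t$ is small.

Our estimates are uniform in $x_0$, so they can be integrated over any initial
distribution supported in the permitted range of starting points. Their constants
do depend on the root system, through $|W|$ among other quantities, so they give
no information as $N\to\infty$. It would be interesting to know whether
\eqref{duhamel} can be estimated in a norm for which this dependence is mild.

\appendix
\section{The peak set}

On a Weyl chamber, which is convex, the Hessian of $F$ is
\[
H(Y)=I+\sum_{\alpha\in R_+}\kappa(\alpha)
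\frac{\alpha\alpha^T}{(\alpha\cdot Y)^2}\ge I,
\]
and $F$ tends to $+\infty$ at the walls and at infinity. So $F$ has exactly one
critical point $s$ in the chamber, and $F(Y)\ge F(s)+|Y-s|^2/2$ there. The identity
$Y\cdot\nabla F(Y)=|Y|^2-\gamma$ gives $|s|^2=\gamma$. Since $F$ is $W$-invariant
and $W$ permutes the chambers simply transitively, the points $s_i$ form a single
orbit with $|W|$ elements.

\end{document}
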